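# Physical Sorting of Mobile Agents with Two Speeds Is NP-Hard, Even up to a Nearly Linear Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Red and blue agents start on the bottom row of a $2\times m$ grid and must travel, without collisions, to its right and left ends respectively. For agents of equal speed, Rabinovich, Amir and Bruckstein found a formula for the optimal makespan. They also showed that giving each color its own row is within one step of optimal on *normal* configurations, those whose leftmost agent is red and whose rightmost agent is blue. They left open what happens when speeds differ.

Fix an integer $p\ge2$, and let some agents be *slow*, meaning that any two of their moves are at least $p$ steps apart. We prove that for every fixed $\varepsilon>0$ it is NP-hard to approximate the optimal makespan within an additive $m^{1-\varepsilon}$. This holds even for normal configurations in which only red agents are slow. An additive error of $O(m)$ is easy to achieve. We also show that, on normal configurations, the asymptotic approximation ratio of the row-per-color algorithm is exactly $(p^2+2p-1)/(2p)$, which is $7/4$ for half-speed agents.

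**Keywords:** physical sorting, multi-agent systems, heterogeneous vehicles, hardness of approximation

## 1. Introduction

Suppose cars and trucks share a two-lane road, and each vehicle must reach one of the road's two ends. A car behind a truck may overtake it, but only by borrowing the lane that oncoming cars need. Either the car waits or the oncoming traffic does. Can a central controller make these decisions so that everyone arrives almost as early as possible?

We study this question in the *physical sorting* model of Rabinovich, Amir and Bruckstein [1]. Agents begin on the bottom row of a $2\times m$ grid. The blue agents must gather at the left end and the red agents at the right end. When all agents have the same speed, the problem is solved exactly in [1]: the optimal makespan can be read off from a few *critical agents*. For normal configurations, it costs at most one extra step to send the blue agents to the top row and let everyone advance whenever possible. Extending this theory to agents that move only every two or four steps is the third problem proposed in [1, Section 7].

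One might expect a similar formula with some correction terms. The road has no obstacles, nobody has a private destination, and there is one common deadline. We show that, unless $\mathrm P=\mathrm{NP}$, no efficiently computable formula comes close. With just three kinds of agents (fast blue, fast red and slow red), it is NP-hard to approximate the optimal makespan of a normal configuration within an additive $m^{1-\varepsilon}$ (Theorem 4.1). This holds for every fixed integer speed ratio $p\ge2$ and every fixed $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{coNP}$, no efficiently checkable substitute for critical agents can certify the makespan to this accuracy either (Corollary 6.2).

The row-per-color algorithm still finishes in $O(m)$ steps, so the exponent in our bound is essentially the largest possible. We determine its asymptotic ratio on normal configurations exactly (Theorem 7.1). A single half-speed agent can raise that ratio from $1$ to $7/4$.

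The hardness comes from the following effect. When a stream of fast red agents overtakes a band of slow ones, a blue agent can get by only through a hole in the stream. Waiting moves a hole forward in the stream, and the resulting delay can never be recovered. Thus a hole that was moved to serve an early blue agent is no longer available to a later one. We let the vertices of a graph stand for possible arrival times of blue agents, and we use one movable hole to encode each edge.

## 2. Related Work

The closest work is [1], whose model and terminology we adopt. Our Lemma 5.2 is a form of the bottleneck argument in [1, Section 4], where an agent is shown to meet opposing agents one at a time. Petig, Schiller and Suomela [2] study a related lane-changing task, with an approximation algorithm for two lanes and a hardness result for many lanes.

Makespan minimization is NP-hard for labeled robots on grids [3]. It remains hard for two groups of interchangeable agents on planar graphs [4] and in generalized sliding-tile puzzles [5]. These reductions lay out their gadgets in two spatial dimensions. Our instances have two rows, and the whole input is a word over a four-letter alphabet.

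Disser, Klimm and Lübbecke [6] prove that minimizing the total completion time of bidirectional traffic on a path is NP-hard. Like ours, their gadgets are laid out in space and time. Their vehicles have individual release dates and destinations, which physical sorting does not offer.

We use three further ideas from the literature. Describing traffic by cumulative vehicle counts, and treating a vehicle as a moving bottleneck, are standard in traffic flow theory [7, 8]. Repeating a list of tests until a monotone state survives a whole round is a device from reductions such as [9]. Our starting point is the hardness of approximating independent sets [10, 11].

## 3. Model

There are $n_1$ red and $n_2$ blue agents, initially in distinct cells of the bottom row of a $2\times m$ grid. In step $t$, which leads from time $t$ to time $t+1$, each agent may stay or move to a horizontally or vertically adjacent cell. That cell must be empty at time $t$, and no other agent may enter it in the same step.

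Equivalently, a schedule must have no *conflict*: two agents may not occupy the same cell at times that differ by at most one. In particular, at most two agents visit a given column during two consecutive times.

A configuration is *sorted* if no column contains both colors, the columns containing blue agents form a prefix of the grid, and those containing red agents form a suffix. The *makespan* of a schedule is the number of steps it takes to reach a sorted configuration, and $\mathrm{OPT}$ is the least possible makespan. So far this is the model of [1]. We add a speed limit.

**Definition 3.1.** Fix an integer $p\ge2$. A **fast** agent may move in every step. A **slow** agent that moves in step $t$ may not move again before step $t+p$.

**Definition 3.2** ([1]). An initial configuration is **normal** if its leftmost agent is red and its rightmost agent is blue.

An instance is given by listing the contents of the $m$ bottom cells. We write $A_x(t)$ for the column of agent $A$ at time $t$, or just $x$ when the agent is understood.

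**Observation 3.3.** Along the path of any agent, $x+t$ never decreases and $x-t$ never increases. In a sorted configuration, all blue agents lie in the $n_2$ leftmost columns and all red agents lie in the $n_1$ rightmost columns.

## 4. Encoding a graph as an initial configuration

This section and the next two prove the following result.

**Theorem 4.1.** *Fix $p\ge2$ and $0<\varepsilon<1$. Given an initial configuration and an integer $T$, it is NP-hard to distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}>T+m^{1-\varepsilon}$. This holds even for normal configurations in which all blue agents are fast.*

We reduce from a gap version of the independent set problem. Let $\alpha(H)$ be the size of a largest independent set in a graph $H$.

**Theorem 4.2** ([10, 11]). *For every constant $C>1$, given a graph $H$ and a positive integer $q$, it is NP-hard under many-one reductions to distinguish $\alpha(H)\ge q$ from $\alpha(H)<q/C$.*

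Let $H$ have vertices $1,\dots,N$ and $M$ edges, and assume $q\le N$.

**Moving coordinates.** We allow negative column numbers and a negative starting time. Let $K$ be a large integer, fixed below, and let $\lambda=2(p+1)/(p-1)\in(2,6]$. An agent in column $x$ at time $t$ has coordinates
$$X=\frac{x-t}{2K},\qquad Z=\frac{px-t}{(p+1)K},\qquad Y=X-Z=-\frac{x+t}{\lambda K}.$$
We call $Y$ its **depth**.

**Observation 4.3.** Each coordinate of an agent changes by at most $1/K$ per step, and $X$ and $Y$ never increase. The $Z$ coordinate of a slow agent never exceeds an earlier value by more than $1/K$, because the agent makes at most $\lceil r/p\rceil$ moves in $r$ steps.

At full speed, a fast red agent keeps its $X$, a slow red agent keeps its $Z$ up to rounding, and a blue agent keeps its depth. Hence a blue agent of depth $y$ encounters the slow agents with $Z=a$ and the fast red agents with $X=a+y$ at the same moment.

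**The pattern.** We define two subsets of $[0,3D)$. The set $\mathsf S$ will mark the slow agents, and $\mathsf G$ will mark the initial holes in the fast red stream. Put
$$I=1000N(M+1),\qquad D=100N(I+1),\qquad d_j=D+10j,\qquad z_i=D+100Ni.$$
A **band at $z$** is the interval $[z,z+2)$. Its **openings** are
$$P(z,j)=[z+d_j,\;z+d_j+3),\qquad 1\le j\le N.$$
A hole at $P(z,j)$ lets blue agents of depth between $d_j$ and $d_j+1$ pass the band.

Divide the indices $1,\dots,I$ into $1000N$ **rounds** of $M+1$ consecutive indices. In each round, one index is a *gate*, and the others are *tests*, one for each edge. The two sets consist of the following intervals, called **pieces**.

1. **Floor.** Both sets contain $[0,2)$, $[D,D+25N)$ and $[2D,2D+50N)$.
2. **Gate $i$.** Both sets contain the band at $z_i$ and all its openings.
3. **Test $i$, for an edge $uv$ with $u>v$.** Let $z=z_i$, $z'=z+10(u-v)-3$ and $c=z'+d_v$. Both sets contain the bands at $z$ and $z'$ and all their openings, with two exceptions:
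$$P(z',v)=[c,c+3)\ \text{ belongs only to }\mathsf G,\qquad P(z,u)=[c+3,c+6)\ \text{ belongs only to }\mathsf S.$$

The bands of index $i$ lie in $[z_i,z_i+10N)$. Its openings lie inside the **window**
$$J_i=[z_i+D-25N,\;z_i+D+75N],$$
which meets no other piece. The windows tile $[2D+75N,\,3D-25N]$. Within a test, $z'-z\ge7$ and $z'-z\equiv-3\pmod{10}$. It follows that distinct pieces are disjoint.

Let $Q$ be the number of pieces of $\mathsf S$. Let $\Sigma(a)$ and $\Gamma(a)$ be the lengths of $\mathsf S\cap(-\infty,a]$ and $\mathsf G\cap(-\infty,a]$. Then
$$\Sigma(a)=\Gamma(a)\quad\text{unless $a$ lies in the interval $(c,c+6)$ of a test.}\tag{4.1}$$

**The agents.** Let $\Lambda$ be a sufficiently large constant divisible by $100(p-1)$. Let $s\ge20Q^2$ be an integer, and set
$$K=\Lambda s,\qquad L=DK,\qquad \ell=25pL.$$
The clock starts at $t_0=-20L$, with the following agents in the bottom row.

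- **Tail.** For $-\ell\le k<0$, a fast red agent with label $k$ is in column $t_0+k$.
- **Stream.** For each integer $k$ with $k/K\in[0,3D)\setminus\mathsf G$, a fast red agent with label $k$ is in column $t_0+2k$. It has $X=k/K$.
- **Slow agents.** For each piece $[a,b)$ of $\mathsf S$ and each integer $k\in[aK+10Q,\,bK-10Q)$, a slow red agent with label $k$ is in column $\lfloor((p+1)k+t_0)/p\rfloor$. Its $Z$ is within $1/K$ of $k/K$.
- **Convoys.** For $1\le r\le q$, convoy $r$ consists of $K/100$ fast blue agents placed in every second column. Its leftmost member, the *leader*, has depth $d_{N+r}+\frac12$.
- **Sweeper.** One fast blue agent is in column $20L$, at depth $0$.

All these positions are integers, since $\lambda K/2$ is an integer. The stream lies in $[-20L,-14L)$, the slow agents in $[-10L,5L]$, and the convoys in $[8L,18L]$. The members of a convoy differ in depth by at most $0.01$. Thus the positions are distinct, and the configuration is normal.

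We have $n_1=\ell+3L-20Q^2$ and $n_2=qK/100+1\le L$. The grid runs from column $t_0-\ell$ to column $20L+n_1-\ell-n_2$, which lies in $[21L,23L]$. In particular,
$$m\le(43+25p)\Lambda Ds.\tag{4.2}$$
Put $t^*=20L+\ell-n_2+1$ and $T_0=t^*-t_0$. The $n_2$-th column from the left and the $n_1$-th column from the right are, respectively,
$$c_B=-t^*,\qquad c_R=t^*-2\ell.\tag{4.3}$$

## 5. A lower bound on makespan for the encoded graph

We first show that the configuration cannot be sorted quickly unless $H$ has a large independent set. The agents may move backward, overtake and change rows in any legal way.

**Proposition 5.1.** *If $\mathrm{OPT}\le T_0+s$, then $\alpha(H)\ge q/6400$.*

We begin with a bound on how quickly agents can pass one another.

**Lemma 5.2.** *Suppose an agent $A$ has coordinate $X$ at time $t$ and $X'$ at a later time $t'$. At most $K(X-X')$ agents are strictly to its left at time $t$ and strictly to its right at time $t'$.*

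*Proof.* The column offset from $A$ of each such agent must cross both $-\frac12$ and $+\frac12$ upward. Count these crossings during one step that $A$ begins in column $x$.

If $A$ moves right, no offset increases. If $A$ stays in its column, an agent making a crossing visits column $x$ at the beginning or end of the step. There is room for one such agent, and it makes one crossing. If $A$ moves left, an agent crossing $-\frac12$ visits column $x-1$, and an agent crossing $+\frac12$ visits column $x$. Since $A$ visits both columns, there are at most two crossings.

In each case, the number of crossings is at most the decrease in $A$'s value of $x-t$. The total decrease is $2K(X-X')$. ∎

For the rest of this section, fix a schedule of makespan at most $T_0+s$, and let it idle until time $t^*+s$. By Observation 3.3 and (4.3), at all times,
$$x+t\le s\ \text{ for blue agents},\qquad x-t\ge-2\ell-s\ \text{ for red agents}.\tag{5.1}$$

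Let $\delta=s/K=1/\Lambda$, so $1/K\le\delta$. We write $f\lesssim g$ for $f\le g+O(\delta)$, where the implied constant is independent of $H$, $q$, $s$ and $\Lambda$. Each argument below chains a bounded number of these inequalities. Choosing $\Lambda$ large therefore makes all errors smaller than any prescribed constant.

**Definition 5.3.** Let $K\varphi_t(a)$ be the number of fast red agents with $X<a$ at time $t$. Let $K\sigma_t(a)$ be the number of slow agents with $Z<a$ at time $t$. Define
$$\gamma_t(a)=\ell/K+a-\varphi_t(a).$$

Informally, $\gamma_t(a)$ is the room left by the fast red agents below $a$. An agent with coordinates $X,Z$ at time $t$ has exactly
$$\ell+K\bigl(X-\gamma_t(X)+\sigma_t(Z)\bigr)\tag{5.2}$$
red agents strictly to its left.

A column holds at most two agents, so changing $a$ by $O(\delta)$ changes $\gamma_t(a)$ and $\sigma_t(a)$ by $O(\delta)$. Together with Observation 4.3, this gives
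$$\gamma_{t'}(a)\le\gamma_t(a),\qquad \sigma_t(a)\lesssim\sigma_{t'}(a)\qquad\text{for }t\le t'.\tag{5.3}$$
For $a\in[0,3D]$, the initial values are $\gamma_{t_0}(a)=\Gamma(a)+O(\delta)$ and $\sigma_{t_0}(a)=\Sigma(a)+O(\delta)$. For the latter, note that only $20Q^2\le s$ labels were trimmed from the ends of the pieces.

The sweeper keeps both functions close to their initial values, except within the tests.

**Lemma 5.4.** *If $a\in[0,3D]$ and $t\le s-aK$, then*
$$\Sigma(a)\lesssim\sigma_t(a)\lesssim\gamma_t(a)\lesssim\Gamma(a).$$

*Proof.* Let $\tau=\lfloor s-aK\rfloor$. The sweeper always has $0\le x+t\le s$. Hence at time $\tau$ both its $X$ and its $Z$ equal $a+O(\delta)$.

We claim that at most $\ell+aK+O(s)$ red agents are then strictly to its left. If there are any, let $\tau'>\tau$ be the first subsequent time at which all red agents are strictly to its right. At time $\tau'-1$, some red agent is in its column or to its left. By (5.1), the sweeper therefore has $X\ge-\ell/K-O(\delta)$ at time $\tau'$. Lemma 5.2 proves the claim.

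By (5.2), the claim gives $\sigma_\tau(a)\lesssim\gamma_\tau(a)$. Now (5.3) and the initial values yield
$$\Sigma(a)\lesssim\sigma_t(a)\lesssim\sigma_\tau(a)\lesssim\gamma_\tau(a)\le\gamma_t(a)\lesssim\Gamma(a).\qquad∎$$

We next follow a single blue agent $B$. It starts with $X>3D$ and ends with $X<0$. For $a\in[1,3D-1]$, say that $B$ **reaches $a$** at the first time $t$ when $X\le a$. At that time $X\in(a-1/K,a]$. Using its coordinates at that time, set
$$y_B(a)=Y,\qquad\gamma_B(a)=\gamma_t(X),\qquad\sigma_B(a)=\sigma_t(Z).$$
The function $y_B$ is nondecreasing, and its values lie in $[-\delta,\,D+21N]$.

**Lemma 5.5.** *For every blue agent $B$ and $1\le a\le b\le3D-1$,*
$$\Sigma(a)\lesssim\gamma_B(a)\lesssim\Gamma(a),\qquad \Sigma\bigl(a-y_B(a)\bigr)\lesssim\sigma_B(a)\lesssim\Gamma\bigl(a-y_B(a)\bigr),\tag{5.4}$$
$$\sigma_B(b)-\sigma_B(a)\lesssim\gamma_B(b)-\gamma_B(a).\tag{5.5}$$

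*Proof.* We have
$$t=\tfrac12(x+t)-KX=\tfrac p{p+1}(x+t)-KZ.$$
So (5.1) gives $t\le s-KX$ and $t\le s-KZ$. When $B$ reaches $a$, we also have $0\le X\le3D$ and $Z\le3D$. If $Z\ge0$, Lemma 5.4 gives (5.4). If $Z<0$, use $0\le\sigma_t(Z)\le\sigma_t(0)\lesssim0$ for the second pair of inequalities.

Between reaching $b$ and reaching $a$, the number of red agents strictly left of $B$ falls by at most $K(b-a)+O(1)$. This follows from Lemma 5.2, as at most one red agent shares $B$'s column. Substituting (5.2) gives (5.5). ∎

Inequality (5.5) says that passing slow agents requires an equal amount of room in the fast stream. We also need to know that blue agents cannot all travel at the same depth.

**Observation 5.6.** For fixed $a$, at most $12wK+2$ blue agents have $y_B(a)$ in a given interval of length $w$.

*Proof.* There are at most $6wK+1$ possible values of the integer $x+t$ upon reaching $a$. There are only two consecutive possible values of $x-t$, and parity selects one. Thus $x+t$ determines both the column and the time, which at most two agents can share. ∎

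Call a blue agent **deep** if $y_B(D)\ge D-2$. The floor forces almost all blue agents to be deep.

**Lemma 5.7.** *All but $O(s)$ blue agents are deep.*

*Proof.* Suppose $B$ is not deep. By (5.4),
$$\sigma_B(D)\gtrsim\Sigma(2)=2,\qquad \gamma_B(D)-\gamma_B(2)\lesssim\Gamma(D)-\Sigma(2)=0.$$
Hence (5.5) and (5.4) give $2\lesssim\sigma_B(2)\lesssim\Gamma(2-y_B(2))$. This forces $y_B(2)\le O(\delta)$. Since also $y_B(2)\ge-\delta$, Observation 5.6 applies with $w=O(\delta)$. ∎

The *range* of a round is the union of its windows. A deep agent $B$ is **steady** in a round if $y_B$ varies by at most $0.05$ over that range.

**Lemma 5.8.** *In some round, at least $qK/400$ agents are steady.*

*Proof.* For large $\Lambda$, Lemma 5.7 leaves at least $qK/200$ deep agents. For each of them, $y_B$ is monotone and lies in $[D-2,D+21N]$ on all the ranges. Its total variation there is at most $23N$. The agent therefore fails to be steady in at most $460N$ of the $1000N$ rounds. Average over the rounds. ∎

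Fix such a round. Its gate assigns a vertex of $H$ to every steady agent.

**Lemma 5.9.** *For each steady agent $B$ there is a vertex $j$ such that $y_B\in[d_j-0.15,\,d_j+1.15]$ throughout the range of the round.*

*Proof.* Let $y$ be the least value of $y_B$ on the range, and let the gate's band be at $z$. Put $a=z+y$ and $b=a+2$. Both lie in the gate's window, because $y-D\in[-2,21N]$.

By steadiness, $b-y_B(b)\ge z+1.95$ and $a-y_B(a)\le z$. Lemma 5.5 and (4.1) now give
$$1.95\lesssim\sigma_B(b)-\sigma_B(a)\lesssim\gamma_B(b)-\gamma_B(a)\lesssim\Gamma(b)-\Gamma(a).$$
So $[a,b]$ overlaps $\mathsf G$ in length at least $1.9$. The gate's openings are $7$ apart, so this overlap lies in a single opening $P(z,j)$. Therefore $y\in[d_j-0.1,\,d_j+1.1]$, and steadiness completes the proof. ∎

We say that $B$ **chooses** this vertex $j$. The tests prevent adjacent choices.

**Lemma 5.10.** *The vertices chosen by steady agents form an independent set.*

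*Proof.* Suppose $B$ chooses $u$ and $B'$ chooses $v$, where $u>v$ and $uv$ is an edge. Let $z,z',c$ belong to the test of this edge in our round.

Since $c+3=z+d_u$, Lemma 5.9 gives
$$c+6-y_B(c+6)\ge z+1.85,\qquad c+3-y_B(c+3)\le z+0.15.$$
By Lemma 5.5 and (4.1),
$$1.7\lesssim\gamma_B(c+6)-\gamma_B(c+3).$$
Since $c=z'+d_v$, the same argument for $B'$ and the band at $z'$ gives
$$1.7\lesssim\gamma_{B'}(c+3)-\gamma_{B'}(c).$$

Now $t=-K(X+\lambda Y/2)$ and $y_{B'}(c+3)<y_B(c+3)-8$. Thus $B'$ reaches $c+3$ later than $B$ does, and (5.3) gives $\gamma_{B'}(c+3)\lesssim\gamma_B(c+3)$. Adding these inequalities, we obtain
$$3.4\lesssim\gamma_B(c+6)-\gamma_{B'}(c)\lesssim\Gamma(c+6)-\Sigma(c)=3.$$
This is false for large $\Lambda$. ∎

*Proof of Proposition 5.1.* By Observation 5.6 and Lemma 5.9, each vertex is chosen by at most $12\cdot1.3K+2\le16K$ agents. By Lemma 5.8, at least $q/6400$ vertices are chosen. They are independent by Lemma 5.10. ∎

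## 6. A fast schedule from an independent set

It remains to show that an independent set gives a fast schedule.

**Proposition 6.1.** *If $\alpha(H)\ge q$, then $\mathrm{OPT}\le T_0+2Q$.*

*Proof.* Let $U=\{j_1<\dots<j_q\}$ be independent. We first describe conflict-free paths on an unbounded two-row strip, and then stop each agent at a target column. Note that $Q/K\le0.001$, and that the two visits forming a conflict differ by at most $1/K$ in each coordinate.

No red agent will move left. To avoid conflicts between red agents $A,A'$ of the same speed, with $A$ behind $A'$, it therefore suffices to ensure
$$A_x(t+1)<A'_x(t)\qquad\text{for all }t.\tag{6.1}$$

**Slow agents.** The slow agent with label $k$ stays in the bottom row, in column $\lfloor((p+1)k+t)/p\rfloor$ at time $t$. This obeys the speed limit and (6.1). Its $Z$ stays within $1/K$ of $k/K$.

**Fast red agents.** All of them move up in the first step, when the slow and blue agents are far away, and then remain in the top row. An agent with label $k$ and initial column $x_0$ is normally in column $\max\{x_0,\,t+2k-1\}$ at time $t$. Once moving, it has $X=(k-\frac12)/K$. Tail agents always have $X<0$.

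There is one exception for each test. Let its edge be $uv$ with $u>v$. Set $y=2D$ if $u\in U$, and $y=D/2$ otherwise. Every agent with $k/K\in[c+3,c+6)$ pauses for $6K$ steps in column $k-\lambda Ky/2$. Its column at time $t$ is thus
$$\max\bigl\{x_0,\ \min\{t+2k-1,\ k-\lambda Ky/2\},\ t+2(k-3K)-1\bigr\}.$$
The pause takes place at depths in $[y-4,y]$. Afterwards we give the agent the new label $k-3K$. In effect, this group moves from the opening $P(z,u)$ into the empty opening $P(z',v)$.

Within a group, (6.1) follows by comparing the displayed expressions term by term. For any other pair, the final label of the agent in front exceeds the initial label of the agent behind, and (6.1) follows as well.

Up to an error of $1/K$ at the endpoints, the following sets contain no $X$ coordinate of a fast red agent.

- **(a)** At depths in $[D,D+21N]$: the floor pieces, the ray $[3D,\infty)$, and the $j$-th opening of every band, for every $j\in U$.
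- **(b)** At depths at most $1$: the pieces of $\mathsf S$.

For (a), consider the group of a test. If $u\notin U$, it has not yet left $P(z,u)$. If $u\in U$, it has already moved to $P(z',v)$, and $v\notin U$ by independence. For (b), all groups have moved.

**Convoys.** All members of a convoy make the same move in each step. Convoy $r$ first waits until its leader has depth $d_j+\frac12$, where $j=j_r$. This takes at most $60NK<L$ steps. During the wait it has $x\ge8L$ and $t<0$, so $Z>5D$ and no slow agent is near.

Next, consider the intervals $[2D,3D)$, $[D,D+25N)$ and $[0,2)$, together with all the bands. They cover $\mathsf S$, they are at least $5$ apart, and there are at most $Q$ of them. For each such interval $[a,b)$, the convoy moves up when its leader first has $Z\le b+\frac14$. It moves down when its leader first has $Z\le a-\frac14$. In every other step it moves left.

The row changes lower the depth by at most $Q/K$ in total. So after the wait, all members have depth in $[d_j+0.48,\,d_j+0.5]$. Their $Z$ coordinates are within $0.02$ of the leader's.

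A member in the bottom row therefore has $Z$ at distance at least $0.2$ from $\mathsf S$, and it avoids the slow agents. A member in the top row has $Z\in[a-0.3,\,b+0.3]$ for one of the listed intervals, and hence
$$X=Z+Y\in[a+d_j+0.1,\ b+d_j+0.9].$$
If $[a,b)$ is a band, then $[a+d_j,\,b+d_j+1)$ is its $j$-th opening. If $[a,b)$ is one of the first two floor pieces, this interval lies in the next floor piece. If $[a,b)=[2D,3D)$, it lies above $3D$. By (a), the member avoids the fast red agents.

**Sweeper.** For each piece $[a,b)$ of $\mathsf S$, the sweeper moves up when it first has $Z\le b-5Q/K$, and down when it first has $Z\le a+5Q/K$. Otherwise it moves left. Thus $0\le x+t\le2Q$, and its depth lies in $[-Q/K,0]$.

In the top row, it has $X\in[a+3Q/K,\,b-3Q/K]$ for some piece, so by (b) it avoids the fast red agents. In the bottom row, its $Z$ lies outside $[a+6Q/K,\,b-6Q/K]$ for every piece. The slow agents of that piece have $Z\in[a+9Q/K,\,b-9Q/K]$, so it avoids them too.

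Blue agents do not conflict with each other. Up to an error of $0.02$, every member of convoy $r$ has depth
$$\max\Bigl\{d_{N+r}-\frac{t-t_0}{\lambda K},\ d_{j_r}\Bigr\}+\frac12.$$
Different convoys therefore stay at least $9$ apart in depth, and far from the sweeper. Consecutive blue agents are always at least two columns apart, so the mirror image of (6.1) holds.

**Stopping.** Assign the $n_1$ rightmost columns to the red agents and the $n_2$ leftmost columns to the blue agents, preserving their initial order. Each agent stops permanently upon reaching its target. This keeps it inside the grid and preserves (6.1) and its mirror image.

We check the arrival times, and that stopped agents do not obstruct the other color. Before stopping, red agents have $x-t\ge-2\ell-1$, and blue agents have $-12L\le x+t\le2Q$.

- The $i$-th fast red agent from the left, counting from $0$, has target $c_R+i$. Its label always lies in $[i-\ell,\ i-\ell+3L]$. It therefore arrives by time $c_R+2\ell+1=t^*+1$, with $x+t\ge2(c_R+\ell-3L)\ge32L$.
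- A slow agent with label $k$ has a target $x\in[18L,23L]$. It arrives at time $px-(p+1)k\in[0,23pL]$, which is before $t^*$, with $x+t\ge18L$.
- The $i$-th blue agent from the right, counting from $0$, has target $c_B-i$ and travels with $x+t\le2Q-2i$. It arrives by time $t^*+2Q$, with $x-t\le2c_B+12L\le-2\ell-26L$.

So a stopped red agent has a much larger value of $x+t$ than any blue agent still on its way. Likewise, a stopped blue agent has a much smaller value of $x-t$ than any red agent still on its way. Stopped agents occupy distinct columns. There are no conflicts, and the configuration is sorted at time $t^*+2Q$. ∎

*Proof of Theorem 4.1.* Apply Theorem 4.2 with $C=6400$. Let $C_1=(43+25p)\Lambda$, and choose
$$s=20Q^2(4C_1D)^{\lceil1/\varepsilon\rceil},\qquad T=T_0+2Q.$$
Both $D$ and $Q$ are polynomial in $N$, so the configuration can be built in polynomial time. By (4.2), $m^{1-\varepsilon}\le C_1Ds^{1-\varepsilon}\le s/4$. Also $2Q\le s/2$.

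If $\alpha(H)\ge q$, Proposition 6.1 gives $\mathrm{OPT}\le T$. If $\alpha(H)<q/6400$, Proposition 5.1 gives $\mathrm{OPT}>T_0+s>T+m^{1-\varepsilon}$. ∎

In [1], the critical agents serve as a short certificate that no faster schedule exists. The reduction also limits certificates of every other kind.

**Corollary 6.2.** *Fix $p\ge2$ and $0<\varepsilon<1$, and assume $\mathrm{NP}\ne\mathrm{coNP}$. No sound system of polynomial-size, polynomial-time checkable certificates proves a makespan lower bound of at least $\mathrm{OPT}-m^{1-\varepsilon}$ for every normal configuration.*

*Proof.* On the instances of Theorem 4.1, a certificate for a lower bound exceeding $T$ would exist exactly in the second case. This would put an NP-complete problem in coNP. ∎

## 7. The row-per-color algorithm with slow agents

We now return to the decentralized algorithm of [1, Appendix A], with the clock starting at $0$. All blue agents move up in step $0$. Apart from this, each agent advances in its own row whenever the next cell is empty and its speed limit allows. Let $\mathrm{ROW}$ be the resulting makespan. Slow agents may now have either color.

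**Theorem 7.1.** *Fix $p\ge2$ and let $\rho=(p^2+2p-1)/(2p)$. Every normal configuration satisfies $\mathrm{ROW}\le\rho\cdot\mathrm{OPT}+p$. There are arbitrarily large normal configurations with a single slow agent for which $\mathrm{ROW}/\mathrm{OPT}$ tends to $\rho$.*

*Proof.* We bound the finishing time of the red agents. The mirror argument applies to the blue agents.

Number the red agents $0,1,\dots$ from the left. Let $F_i$ be the number of columns to the right of agent $i$ that initially contain no red agent. The sequence $F_i$ is nonincreasing, and agent $i$ makes $F_i$ horizontal moves. For normal configurations of fast agents, [1, Theorem 4.5] gives
$$\mathrm{OPT}\ge F_i+i\qquad\text{for every }i.\tag{7.1}$$
A speed limit can only increase the optimum, so (7.1) holds here as well.

Set $p_i=p$ if one of the agents $0,\dots,i$ is slow, and $p_i=1$ otherwise. Let $\tau=\max_i(p_iF_i+i)$. We claim that, for $0\le r<F_i$, agent $i$ makes the move that leaves it $r$ columns from its target no later than step
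$$\tau-i-p_ir.$$

Use induction on this step number. It is at least $p_i$, so the colors are already in separate rows, and any wait caused by an initial vertical move is over. The agent's preceding horizontal move, if there is one, was due $p_i$ steps earlier. Agent $i+1$, if it exists, either started beyond the required cell or left it by step $\tau-i-1-p_{i+1}r$. This is an earlier step, since $p_{i+1}\ge p_i$. Thus nothing prevents the move, which proves the claim. The red agents finish within $\tau+1$ steps.

If $p_i=1$, then $p_iF_i+i\le\mathrm{OPT}$ by (7.1). Otherwise some agent $h\le i$ is slow. In any schedule it must reach the $n_1$ rightmost columns, which takes at least $F_h-h\ge F_i-i$ moves. Hence $F_i-i\le\mathrm{OPT}/p+1$, and
$$pF_i+i=\frac{p+1}2(F_i+i)+\frac{p-1}2(F_i-i)\le\rho\cdot\mathrm{OPT}+\frac{p-1}2.$$
This proves the upper bound.

For the lower bound, let $b=(p-1)k$ and $F=(p+1)k$, where $k$ is a positive integer. From left to right, place $b$ fast red agents, one slow red agent, one fast blue agent, and $F-1$ empty cells. Under the row-per-color algorithm, the slow agent makes its last move no earlier than step $p(F-1)$. Each red agent behind it finishes at least one step after the agent in front. Thus
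$$\mathrm{ROW}\ge p(F-1)+b=(p^2+2p-1)k-p.$$

Alternatively, let the blue agent move up and travel to column $1$. In step $3$, when it has passed, move the slow agent up. The slow agent then advances only $2k$ columns, to column $F+1$. From step $4$ on, the fast red agents overtake it in the bottom row and fill the last $b$ columns. Both the slow agent and the last fast red agent make their final move in step $2pk+3$. Hence $\mathrm{OPT}\le2pk+4$, and the ratio tends to $\rho$ as $k$ grows. ∎

## 8. Discussion

We have shown that the exact theory of [1] depends on all agents having the same speed. With one additional speed, used by one color, approximating the makespan within an additive $m^{1-\varepsilon}$ is NP-hard. On normal configurations, the row-per-color algorithm goes from losing one step to losing a factor of $(p^2+2p-1)/(2p)$ in the worst case.

The same bottleneck underlies both the formula of [1] and our reduction. A single oncoming agent forces a whole color into one lane. With one speed, this makes overtaking useless in normal configurations. With two speeds, it turns the common deadline into deadlines for all parts of the red traffic (Lemma 5.4), and these are precise enough to encode a graph.

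Several questions remain open.

1. Is there a polynomial-time approximation scheme for fixed $p$? Theorem 4.1 does not exclude one, because its relative gap tends to zero.
2. Is the problem tractable when the number of slow agents, or of blue agents, is bounded? Our reduction uses many of both.
3. Does hardness persist under other definitions of a slow agent, such as one that may move only at multiples of $p$? Our schedule uses the freedom of slow agents to move out of phase.
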